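# The Price of Not Knowing When the Best Threshold Arrives in Hierarchical Inference

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Hierarchical Inference (HI), a device offloads a sample when the confidence of its local model is below a threshold, and it receives feedback only on offloaded samples. Al-Atat et al. learn the threshold with regret $O(T^{2/3}\mathbb E[N_T]^{1/3})$, where $N_T$ counts the distinct confidence values in $T$ rounds. They improve the dependence on $N_T$ by discarding the thresholds that appear after a preset time. We determine how far this idea can be taken. The goal is one algorithm that, knowing only $T$, competes with the first $k$ thresholds to appear, for every $k$ at once.

If arrivals are arbitrary and the offloading price may react to past decisions, regret at most $B$ against the first threshold forces regret $\Omega(\min\{T,Tk/B\})$ against the first $k\ge3$. This is tight for $18\sqrt T\le B\le\sqrt{Tk}$, and it rules out $O(T^{2/3}k^{1/3})$. If arrivals and losses are arbitrary but do not react, the trade-off disappears: we construct an algorithm with the optimal regret $O(\sqrt{Tk})$ for all $k$ simultaneously. It pays for further exploration out of the profits of earlier exploration.

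## KEYWORDS

Hierarchical Inference, Branching Experts, Apple Tasting, Model Selection

## 1 INTRODUCTION

An end device with a small Deep Learning (DL) model can improve its accuracy by sending difficult samples to a server. Under HI, it sends a sample when the local confidence falls below a threshold. The HI Learning (HIL) problem is to learn this threshold online. Each new confidence value creates a new candidate threshold, and accepting a local inference yields no feedback.

Al-Atat et al. [1] gave two algorithms for this problem. Hedge-HI keeps every candidate and has regret $O(T^{2/3}\mathbb E[N_T]^{1/3})$. Hedge-HI-Restart stops adding candidates at a preset round. If the best threshold appears with probability $\nu>0$ in each round, its stated regret is $O(T^{2/3}(\log\mathbb E[N_T])^{1/3})$, provided that this threshold appears in time.

These results suggest that regret should depend on the number $k$ of distinct values seen when the best threshold first appears, however many arrive later. The device does not know $k$. We ask whether it can nevertheless do as well as if it did. Our contributions are as follows.

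- When the offloading price can react to the device, it cannot. Regret at most $B$ for $k=1$ forces regret $\Omega(\min\{T,Tk/B\})$ for every $3\le k\le T$ (Theorem 1). The construction uses non-i.i.d. confidence values and a public two-tier tariff. A variant of Hedge matches the bound for $18\sqrt T\le B\le\sqrt{Tk}$ (Corollary 1).
- When the environment is oblivious, it can. Our main construction, Hedge-Reinvest, has regret $O(\sqrt{Tk})$ for all $k$ at once (Theorem 3). For $k\ge3$, this is optimal even among algorithms that know $k$.
- In the model of [1], the same algorithm has regret $O(\sqrt{T\,\mathbb E[N_T]})$. Under the assumption on $\nu$, it also has expected regret $O(\sqrt T\ln(2/\nu)+1/\nu)$. It needs neither $N_T$ nor $\nu$ (Corollary 2).
- We find all achievable bounds $O(T^\alpha k^\beta)$ with $\alpha<1$. Besides $\alpha\ge1/2$, the exact condition is $\alpha+\beta\ge1$ for oblivious environments and $\alpha(1+\beta)\ge1$ for reactive ones (Corollary 3).

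## 2 RELATED WORKS

### 2.1 Online Learning for HI

HIL was introduced in [13] and extended to several devices in [4]. After [1], logarithmic instance-dependent regret was obtained in [6] for finitely many confidence values, monotone accuracy and i.i.d. costs. Experts created by i.i.d. arrivals were studied in [7], with regret $O(\sqrt{T\log T})$ in one dimension. We assume neither monotone accuracy nor i.i.d. arrivals.

### 2.2 Prediction with Expert Advice

**Growing expert sets.** HIL with full feedback is a branching experts problem [10]. Experts that arrive late can be treated as specialists [9, 14]. With full feedback, parameter-free algorithms such as [15] adapt to $k$ at no cost, as we recall in Section 5.

**One-sided feedback.** The feedback in HIL is that of apple tasting [11]. Raman et al. [16] showed that exponential weights attains $\sqrt T$ rates under this feedback. Their method already improves the exponent $2/3$ when it is tuned to one given class of experts. Our question is whether one algorithm can be optimal for all the nested classes together.

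Cesa-Bianchi et al. [5] analyze *comparison probing* for two actions. A probe starts at a random time and continues while it pays. Our Lemma 4 is a version of their argument. We add the observation that many probes together yield a quadratic return (Lemma 5), and a scheme that compounds this return. Controlling risk relative to a baseline is also the theme of [8, 17].

**Model selection.** Marinov and Zimmert [12] established trade-offs of the form $B+T\cdot\text{complexity}/B$ for contextual bandits. For suitably constructed policy classes, these are unavoidable even in stochastic environments. Theorems 1 and 2 establish this trade-off for thresholds. Our adversary borrows from their work the idea of reacting after a fixed amount of exploration. Theorem 3 shows that for thresholds, unlike general classes, the reaction is essential.

## 3 SYSTEM MODEL

***Online Algorithm and Losses.*** The horizon $T$ is known. In round $t$, an algorithm $\boldsymbol\pi$ observes a confidence value $Z_t\in[0,1]$ and chooses $a_t\in\{0,1\}$. If $a_t=0$, it accepts the local inference and incurs the unobserved loss $\Phi_t\in\{0,1\}$, which we call the label. If $a_t=1$, it offloads, pays $\Lambda_t\in(0,1)$, and observes $\Phi_t$ and $\Lambda_t$.

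The *gain* from offloading is $D_t=\Phi_t-\Lambda_t\in[-1,1]$. A threshold $\theta$ takes the action $\xi_t(\theta)=\mathbb 1(Z_t<\theta)$. Writing $L_T$ for cumulative loss, we have
$$L_T(\boldsymbol\pi)-L_T(\theta)=\sum_{t=1}^T(\xi_t(\theta)-a_t)D_t.\tag{1}$$

***Environments.*** An *oblivious* environment draws the entire sequence $(Z_t,\Phi_t,\Lambda_t)_{t\le T}$ before play. This includes the model of [1], which has i.i.d. values and an arbitrary loss sequence. A *reactive* environment may choose the triple of round $t$ using $a_1,\dots,a_{t-1}$. As is usual for external regret, thresholds are evaluated on the realized sequence.

***Regret Minimization.*** Let $z_1,z_2,\dots$ be the distinct confidence values in order of first appearance. Let $N_t$ be the number seen in rounds $1,\dots,t$. We study
$$R_T(\boldsymbol\pi,k)=\mathbb E\Big[L_T(\boldsymbol\pi)-\min_{j\le\min\{k,N_T\}}L_T(z_j)\Big],\qquad 1\le k\le T.$$
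This is the regret, over all $T$ rounds, against the expert set frozen after $k$ distinct values.

Notation: $x^+=\max\{x,0\}$. The constants $c$ and $C$ are absolute, and we do not optimize them.

## 4 LOWER BOUNDS AND RELATION WITH BRANCHING EXPERTS

Both lower bounds in this section use the same arrivals. Fix $3\le k\le T$, and put $M=k-2$ and $n=\lfloor(T-2)/M\rfloor$. Then $M\ge k/3$ and $nM\ge T/6$. Given bits $H_1,\dots,H_M$, define
$$y_i=2^{-i}+\sum_{j<i}H_j2^{-j},\qquad i=1,\dots,M+1.$$
Round 1 has value $0$. It is followed by $M$ *periods* of $n$ rounds, and period $i$ has value $y_i$. The remaining rounds have value $y_{M+1}$. Outside the periods, $\Lambda_t=1/2$ and the labels are independent fair bits, so every decision there has expected gain zero.

The threshold $z_1=0$ never offloads. The threshold $z_k=y_{M+1}$ offloads in period $i$ exactly when $H_i=1$. The value $y_i$ depends only on earlier bits.

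The first bound is the standard one [3, 10], included for completeness.

**Lemma 1.** *For $3\le k\le T$, every algorithm has $R_T(\boldsymbol\pi,k)\ge\sqrt{Tk}/24$ in some oblivious environment.*

*Proof.* Use fair labels and $\Lambda_t=1/2$ throughout. Let $H_i$ indicate that the gains in period $i$ have a positive sum. The algorithm has expected gain zero. By Khintchine's inequality, $z_k$ gains at least $\sqrt{n/32}$ per period in expectation. Finally, $M\sqrt{n/32}\ge\sqrt{Tk}/24$. □

The next lemma limits how quickly a hidden bit can be learned.

**Lemma 2.** *Let $H\sim\mathrm{Bernoulli}(1/6)$ and $0<\Delta\le1/4$. Suppose that an algorithm learns about $H$ only through labels that, given $H$, are independent with mean $1/2+(2H-1)\Delta$. At a bounded stopping time, let $J$ be the number of these labels observed and $\rho$ the posterior probability that $H=1$. Then*
$$\mathbb P(\rho\ge1/3)\le144\Delta^2\,\mathbb E[J].$$

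*Proof.* The posterior is a martingale. From a current value $p$, an observation of conditional probability $r\ge1/4$ moves it by $2\Delta p(1-p)/r\le2\Delta$. Hence $\mathbb E[(\rho-1/6)^2]\le4\Delta^2\mathbb E[J]$, and Markov's inequality gives the claim. □

**Theorem 1.** *Let $B>0$, and suppose that $R_T(\boldsymbol\pi,1)\le B$ in every reactive environment. For every $3\le k\le T$, there is a reactive environment in which*
$$R_T(\boldsymbol\pi,k)\ge c\min\{T,\,Tk/B\}.$$
*In this environment, the confidence values and labels are drawn before play. Only the price reacts, and it may be announced before each decision.*

*Proof.* Set
$$m=\big(1+\lfloor3024B/M\rfloor\big)^2,\qquad\Delta=\frac1{42\sqrt m}.$$
Draw the bits $H_i$ independently with mean $1/6$. Given these bits, the labels are independent, with mean $1/2+(2H_i-1)\Delta$ in period $i$. Each period begins at the low price $1/2$. After the $m$-th offload of the period, the price is $1/2+\Delta$ until the period ends.

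*Offloading is unprofitable.* Let $J_i\le m$ count the low-price offloads in period $i$. Let $\rho_i$ be the posterior of $H_i$ after the $m$-th offload, or at the end of the period if there are fewer. Since $J_i$ is known at that time, Lemma 2 gives
$$\mathbb E[J_iH_i]=\mathbb E[J_i\rho_i]\le\tfrac13\mathbb E[J_i]+m\,\mathbb P(\rho_i\ge\tfrac13)\le\tfrac5{12}\mathbb E[J_i].$$
The last step uses $144m\Delta^2\le1/12$. Given $H_i$, an offload has expected gain $(2H_i-1)\Delta$ at the low price and at most zero at the high price. Therefore,
$$\mathbb E\sum_ta_tD_t\le-\frac\Delta6\sum_i\mathbb E[J_i]\le0.\tag{2}$$

*The price seldom rises.* Since $z_1$ never offloads, the left side of (2) equals $-R_T(\boldsymbol\pi,1)\ge-B$. It follows that
$$\sum_i\mathbb P(J_i=m)\le\frac{6B}{m\Delta}=\frac{252B}{\sqrt m}\le\frac M{12}.$$

*The late threshold gains.* When $H_i=1$, the expected gain of $z_k$ in period $i$ is $\Delta$ per low-price round and zero per high-price round. Its total expected gain is thus at least
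$$n\Delta\sum_i\mathbb P(H_i=1,\,J_i<m)\ge n\Delta\Big(\frac M6-\frac M{12}\Big)\ge\frac{T\Delta}{72}.$$
By (1) and (2), $R_T(\boldsymbol\pi,k)\ge T\Delta/72$. The theorem follows because $\Delta=\Omega(\min\{1,k/B\})$. □

In particular, an algorithm with regret $B$ against the first threshold has linear worst-case regret once $k\ge\max\{3,B\}$. In reactive environments, discarding all later thresholds, in the manner of Hedge-HI-Restart, therefore sacrifices no sub-linear worst-case guarantee.

## 5 THE HEDGE-RANK ALGORITHM

### 5.1 Algorithm Design

Hedge-Rank matches Theorem 1 and is also a subroutine in Section 6. It combines specialists [9], importance weighting for apple tasting [16], and a variance bonus in the style of [2].

Its inputs are a rate $\eta\in(0,1/3]$ and a finite set of experts with positive prior weights $w_1(e)$ of sum at most one. In each round, some experts are *awake* and give advice $\xi_t(e)\in\{0,1\}$. The awake set and the advice are determined before the coins of that round are drawn.

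**Algorithm 1: Hedge-Rank, round $t$**

1. Let $p_t$ be the $w_t$-weighted average advice of the awake experts, or $0$ if none is awake. Put $q_t=\max\{p_t,2\eta\}$.
2. Draw independent bits $b_t\sim\mathrm{Bernoulli}(q_t)$ and $\zeta_t\sim\mathrm{Bernoulli}(1/2)$. Recommend the action $b_t$.
3. Put $\delta_t(e)=\xi_t(e)-p_t$ if $e$ is awake, and $\delta_t(e)=0$ otherwise.
4. With $\hat D_t=2b_t\zeta_tD_t/q_t$ and $v_t(e)=2\delta_t(e)^2/q_t$, update
$$w_{t+1}(e)=w_t(e)\exp\big(\eta\delta_t(e)\hat D_t+\eta^2v_t(e)\big).$$

The update needs $D_t$ only when $b_t=\zeta_t=1$. This will let us override recommendations without disturbing the algorithm.

### 5.2 Regret Analysis

**Lemma 3.** *In any reactive environment, for every fixed expert $e$ and fixed $T'\le T$,*
$$\mathbb E\sum_{t\le T':\,e\text{ awake}}(\xi_t(e)-b_t)D_t\le\frac2\eta\ln\frac1{w_1(e)}+15\eta T.$$
*If all experts are always awake, then $e$ may be chosen in hindsight, with the logarithm replaced by its expectation.*

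*Proof.* Let $\mathbb E_t$ be expectation over $b_t$ and $\zeta_t$. We have $\mathbb E_t\hat D_t=D_t$, $\mathbb E_t\hat D_t^2\le2/q_t$ and $|\eta\hat D_t|\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E_t\exp(\pm\eta\delta_t(e)\hat D_t)\le\exp(\pm\eta\delta_t(e)D_t+\eta^2v_t(e)).\tag{3}$$

Let $W_t=\sum_ew_t(e)$. The definition of $p_t$ gives $\sum_ew_t(e)\delta_t(e)=0$ and
$$\sum_ew_t(e)v_t(e)\le2W_t\,p_t(1-p_t)/q_t\le2W_t.$$
The quantity $x_e=\eta\delta_t(e)D_t+2\eta^2v_t(e)$ satisfies $|x_e|\le3\eta\le1$. By (3),
$$\mathbb E_tW_{t+1}\le\sum_ew_t(e)(1+x_e+x_e^2)\le(1+13\eta^2)W_t.$$
Inequality (3) with the negative sign shows that
$$Y=\sum_ew_1(e)\exp\Big(\sum_{t\le T'}\big[\eta\delta_t(e)(D_t-\hat D_t)-\eta^2v_t(e)\big]\Big)$$
has $\mathbb E[Y]\le1$. On every sample path and for every $e$,
$$w_1(e)^2\exp\Big(\eta\sum_{t\le T'}\delta_t(e)D_t\Big)\le W_{T'+1}Y.$$
Taking logarithms and using Jensen's inequality, we obtain
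$$\mathbb E\max_e\Big[\sum_{t\le T'}\delta_t(e)D_t-\frac2\eta\ln\frac1{w_1(e)}\Big]\le13\eta T.$$
Since $|\mathbb E_tb_t-p_t|\le2\eta$, replacing $p_t$ by $b_t$ costs at most $2\eta T$ in both cases of the lemma. □

We now use one expert $(j,\mathbf u)$ for each $j\le T$ and $\mathbf u\in\{0,1\}^j$, with prior $4^{-j}$. It is always awake. When $Z_t=z_r$, it advises $u_r$ if $r\le j$, and $\mathbb 1(Z_t<z_j)$ otherwise. Let $\boldsymbol\pi^{\rm R}$ play $a_t=b_t$ with these experts.

**Theorem 2.** *In every reactive environment and for every $k$,*
$$R_T(\boldsymbol\pi^{\rm R},k)\le3k/\eta+15\eta T.$$

*Proof.* The threshold $z_j$ agrees in all rounds with the expert $(j,\mathbf u)$ given by $u_r=\mathbb 1(z_r<z_j)$. For $j\le k$, this expert has prior at least $4^{-k}$. Apply the second part of Lemma 3. □

**Corollary 1.** *Let $3\le k\le T$ and $18\sqrt T\le B\le\sqrt{Tk}$. Among algorithms with $R_T(\boldsymbol\pi,1)\le B$ in all reactive environments, the smallest worst-case value of $R_T(\boldsymbol\pi,k)$ is $\Theta(\min\{T,Tk/B\})$.*

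*Proof.* For $\eta=B/(18T)$, Theorem 2 gives $R_T(\boldsymbol\pi^{\rm R},1)\le B$ and $R_T(\boldsymbol\pi^{\rm R},k)\le55Tk/B$. Regret never exceeds $T$. Theorem 1 gives the lower bound. □

*Remark.* The trade-off requires missing feedback. With full feedback, the mixture computed in [15] has regret $O(\sqrt{T(1+\ln(1/w_1(e)))})$ against every expert $e$ on every loss sequence. With the experts above, this is $O(\sqrt{Tk})$ for all $k$, even in reactive environments.

## 6 HEDGE WITH REINVESTMENT

We now obtain $O(\sqrt{Tk})$ with one-sided feedback in oblivious environments. Competing with $z_k$ calls for exploration at a rate of about $\sqrt{k/T}$, while the guarantee against $z_1$ can fund only a rate of about $1/\sqrt T$. The algorithm must earn the difference.

### 6.1 Algorithm Design

***Accounts.*** An *account* with rate $\kappa>0$ processes numbers in $[-1,1]$, starting from balance zero. At each step, it first receives a *grant* of one unit with probability $\min\{\kappa,1\}$, independently of everything else. If its balance is then at least one, it *collects* the current number and adds it to the balance. Otherwise it does not need to see the number. The balance is never negative, and
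$$\text{sum collected}=\text{final balance}-\text{number of grants}.\tag{4}$$

The following heuristic motivates the design. An account whose inputs sum to $G\in[0,1/\kappa]$ ends with a balance of order $G$ with probability at least of order $\kappa G$. Thus $d$ accounts sharing $n$ inputs return about $\kappa\sum G^2$, at a cost of $\kappa n$. Once $\sum G$ is much larger than $\sqrt{nd}$, they return a multiple of their cost, *however small $\kappa$ is*. We use this return to double $\kappa$.

***Epochs and Blocks.*** Epoch $i\ge1$ consists of the rounds with $2^{i-1}\le N_t<2^i$. Put
$$S_i=\sqrt{2^iT},\qquad s_i=2^{-i}S_i,\qquad n_i=\lceil T/i\rceil,\qquad m_i=\lceil2^i/i\rceil.$$
Split the epoch greedily into *blocks*, each with at most $n_i$ rounds and at most $m_i$ first appearances of values. Fewer than $i$ blocks are closed by each of the two limits, so the epoch has at most $2i$ blocks. A value is *fresh* during the block in which it first appears, and *old* afterwards. All of this depends only on the values observed so far.

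***Baseline.*** We run one copy of Algorithm 1 over the whole horizon, with $\eta=1/(3\sqrt T)$ and two kinds of experts.

- For each $k\le T$, the *permanent expert* $k$ has prior $1/(4k^2)$. It is awake from the first appearance of $z_k$ onward and advises $\mathbb 1(Z_t<z_k)$.
- For each possible epoch $i$, each $1\le j\le2i$ and each $0\le r<2^i$, the *block expert* $(i,j,r)$ has prior $16^{-i}$. It is awake on old values in block $j$ of epoch $i$. It advises offloading the $r$ smallest old values.

The priors sum to less than $1/2+1/3$. In the fallback rounds defined below, all experts sleep.

**Algorithm 2: Hedge-Reinvest, epoch $i$**

1. Set the *stake* $s=s_i$ and the *bank* $V=0$.
2. While $V<2S_i$ and the epoch has not ended, play a *stage* as follows.
   - (a) Use a new account of rate $s/n_i$ for each pair (fresh value, bit).
   - (b) In each round, obtain $b_t$ and $\zeta_t$ from the baseline. If $Z_t$ is fresh, present $X_t=\zeta_t(1-2b_t)D_t$ to the account $(Z_t,b_t)$.
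   - (c) Play $a_t=\zeta_t$ if that account collects, and $a_t=b_t$ in all other cases. Update the baseline.
   - (d) If the balances total at least $4s$, the stage ends and is *won*. Add $s$ to $V$ and double $s$. Otherwise, if the block ends, the stage ends and is *lost*. In that case, replace $s$ by $\max\{s/2,s_i\}$.
3. (*Fallback.*) For the rest of the epoch, use a new account of rate $\sqrt{2^i/T}$ for each value. Present $D_t$ to the account of $Z_t$, and offload exactly when it collects.

We denote this algorithm by $\boldsymbol\pi^{\rm RE}$. It uses only available feedback. When $X_t$ is collected, either $\zeta_t=0$ and $X_t=0$, or the sample is offloaded. Also, within a stage, $b_t=\zeta_t=1$ always results in an offload. The baseline therefore receives its feedback whatever the accounts do.

### 6.2 Regret Analysis

We first analyze one account, then one stage, and then one epoch.

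**Lemma 4.** *Suppose that an account with rate $\kappa$ processes a fixed sequence with sum $G$. Its final balance $U$ satisfies*
$$\mathbb P(U<G^+-y)\le e^{-\kappa y}\qquad\text{for all }y\ge0.$$
*In particular, $\mathbb E[U]\ge G^+-1/\kappa$.*

*Proof.* Since $U\ge0$, we may assume $y<G$. Let $G_j$ be the sum of the first $j$ inputs. For each integer $0\le h\le y$, let $j_h$ be the last index with $G_{j_h}\le h$. It is not the final index, and $G_{j_h}\in(h-1,h]$. The indices $j_h$ are therefore distinct.

All partial sums after $j_h$ exceed $G_{j_h}$. A grant at step $j_h+1$ thus keeps the balance at least one until the end, and it gives $U\ge1+G-h$. So $U<G-y$ requires that none of these $\lfloor y\rfloor+1$ steps receives a grant. This has probability at most $e^{-\kappa y}$. Integrating over $y$ gives the second claim. □

**Lemma 5.** *Fix a sequence of at most $n$ numbers in $[-1,1]$, each assigned to one of $d$ accounts of rate $s/n$. Stop when the balances total at least $4s$, or when the sequence ends. Let $G_j(t)$ be the sum of all inputs to account $j$ up to step $t$, and put $\Gamma(t)=\sum_jG_j(t)^+$. The maximum $\Gamma^*$ of $\Gamma(t)$ up to stopping satisfies*
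$$\mathbb E[\Gamma^*]\le49Q,\qquad\text{where }Q=\max\{s,\;n/s,\;\sqrt{nd}\}.$$

*Proof.* For $u,v\ge0$, we have
$$1-(1-e^{-u})(1-e^{-v})\le\exp\big(-\tfrac14\min\{u,v,uv\}\big).\tag{5}$$
To see this, assume $u\le v$. If $u\le1$, use $1-e^{-x}\ge\min\{x,1\}/2$. If $u>1$, the left side is at most $2e^{-u}\le e^{-u/4}$.

Let the accounts run without stopping, and fix a step $t$. Let $U_j$ be the balance of account $j$ after that step, and put $y_j=G_j(t)^+/2$. By Lemma 4, $\mathbb P(U_j\ge y_j)\ge1-e^{-sy_j/n}$. Hence (5) gives
$$\mathbb E\,e^{-U_j/s}\le\exp\Big(-\frac14\min\Big\{\frac{sy_j}n,\frac{y_j}s,\frac{y_j^2}n\Big\}\Big)\le\exp\Big(-\frac{y_j-\sqrt{n/d}}{4Q}\Big).$$
The last step is trivial if $y_j<\sqrt{n/d}$. Otherwise, each of the three terms is at least $y_j/Q$.

The balances are independent. By Markov's inequality and $\sqrt{nd}\le Q$,
$$\mathbb P\Big(\sum_jU_j<4s\Big)\le e^4\prod_j\mathbb E\,e^{-U_j/s}\le\exp\Big(5-\frac{\Gamma(t)}{8Q}\Big).\tag{6}$$

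The function $\Gamma$ is deterministic, starts at zero, and changes by at most one per step. If $\Gamma^*\ge x+1$ for some $x>0$, then play continued beyond the first step with $\Gamma(t)\ge x$. By (6), this has probability at most $e^{5-x/(8Q)}$. Integrating the minimum of this bound and one gives $\mathbb E[\Gamma^*]\le1+48Q\le49Q$. □

**Lemma 6.** *On every sample path, epoch $i$ has at most $7i$ stages. If $V_i$ is its final bank and $\Sigma_i$ is the sum of the stakes of its stages, then*
$$\Sigma_i\le3V_i+2is_i\le13S_i.$$

*Proof.* Each block contains at most one lost stage, so there are at most $2i$ losses. Pair each loss at a stake $s>s_i$ with the latest earlier win at stake $s/2$. No win is used twice, and the stakes of the wins sum to $V_i$. This proves the first inequality.

Reaching stake $s$ requires wins at $s_i,2s_i,\dots,s/2$, so $s\le V+s_i$. When a stage begins, $V$ is a multiple of $s_i$ below $2S_i=2^{i+1}s_i$. Hence every stage has $s\le2S_i$, and $V_i\le4S_i$. Since $2is_i\le S_i$, the second inequality follows.

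After the last update, the stake is at most $2^{i+2}s_i$. The wins therefore outnumber the losses by at most $i+2$. There are at most $5i+2\le7i$ stages. □

**Theorem 3.** *Fix a sequence $(Z_t,\Phi_t,\Lambda_t)_{t\le T}$ and a threshold $\theta$. Let $\tau$ be the first round with $Z_t=\theta$, or $T+1$ if there is none, and let $k=N_{\min\{\tau,T\}}$. Then*
$$\mathbb E[L_T(\boldsymbol\pi^{\rm RE})]-L_T(\theta)\le\big(22+12\ln(2k)\big)\sqrt T+\min\{\tau,\;C\sqrt{Tk}\}.$$
*Consequently, in every oblivious environment, $R_T(\boldsymbol\pi^{\rm RE},k)=O(\sqrt{Tk})$ for all $k$ simultaneously.*

*Proof.* Write $\xi_t=\xi_t(\theta)$. Let $\mathcal P$ be the set of rounds played in stages, and $\mathcal F$ the set of fallback rounds. Membership is determined before the coins of the round are drawn. Epochs and blocks are deterministic. By (1), the regret equals
$$\mathbb E\sum_{t\in\mathcal P}(\xi_t-b_t)D_t+\Big[\mathbb E\sum_{t\in\mathcal F}(\xi_t-a_t)D_t-\mathbb E\sum_{t\in\mathcal P}(a_t-b_t)D_t\Big].\tag{7}$$

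*Step 1: the stages pay for the fallback.* Consider epoch $i$. Within a stage, $a_t=b_t$ unless an account collects. The decision to collect and the bit $b_t$ are independent of $\zeta_t$. In a collecting round, both $(a_t-b_t)D_t$ and $X_t$ therefore have conditional mean $(1/2-b_t)D_t$.

A won stage ends with total balance at least $4s$, and a lost stage ends with a nonnegative one. Given the history at its start, a stage receives at most $s$ grants in expectation. By (4) and Lemma 6, the epoch contributes at least
$$\mathbb E[4V_i-\Sigma_i]\ge\mathbb E[V_i]-2is_i$$
to the last sum in (7).

Next, condition on the start of the fallback. It involves fewer than $2^i$ values. On each value, $\theta$ gains at most the positive part of the sum of that account's inputs. By (4) and Lemma 4 with $\kappa=\sqrt{2^i/T}$, the conditional regret of the fallback is at most $2^i/\kappa+\kappa T=2S_i$. The fallback occurs only if $V_i\ge2S_i$, so its expected regret is at most $\mathbb E[V_i]$.

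The two terms $\mathbb E[V_i]$ cancel. The bracket in (7) is thus at most
$$\sum_{i\ge1}2is_i=2\sqrt T\sum_{i\ge1}i\,2^{-i/2}\le17\sqrt T.$$

*Step 2: rounds from $\tau$ onward.* If $\tau\le T$, the permanent expert $k$ is awake in exactly the rounds $t\ge\tau$ of $\mathcal P$, and it advises $\xi_t$. By Lemma 3, these rounds contribute at most $(5+12\ln(2k))\sqrt T$ to the first sum in (7).

The rounds before $\tau$ trivially contribute at most $\tau$. It remains to bound their contribution by $C\sqrt{Tk}$. They lie in epochs with $2^i\le2k$, and over these epochs $\sum_iS_i\le5\sqrt{Tk}$. So it suffices to show that each such epoch contributes $O(S_i)$.

*Step 3: old values before $\tau$.* In each block, one fixed block expert agrees with $\theta$ on all old values. Apply Lemma 3 to that expert with $T'=\tau-1$. Summing over the blocks of epoch $i$ gives at most
$$2i\,(6i\ln16+5)\sqrt T\le44i^2\sqrt T\le200S_i.$$

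*Step 4: fresh values before $\tau$.* Given $b_t$ and the past,
$$(\xi_t-b_t)D_t=2\,\mathbb E_{\zeta_t}\big[\mathbb 1(\xi_t\ne b_t)X_t\big].$$
Whether $\xi_t\ne b_t$ is determined by the account $(Z_t,b_t)$. Hence the sum of $\mathbb 1(\xi_t\ne b_t)X_t$ over the fresh rounds in any initial part of a stage is at most the quantity $\Gamma^*$ of that stage.

To apply Lemma 5, condition on the history at the start of the stage. Condition also on the bits $\zeta_t$ and the uniform variables used to draw $b_t$ for the rest of the block. Imagine that the baseline runs to the end of the block without a fallback. The environment is fixed, and the baseline's feedback does not depend on the grants. The resulting sequence $(Z_t,b_t,X_t)$ is therefore fixed, and it agrees with actual play until the stage ends. The grants remain independent.

Lemma 5 now applies with $n=n_i\le2T/i$ and $d=2m_i\le2^{i+2}/i$. Since $s\ge s_i$, we have $n/s\le2S_i/i$. Also, $\sqrt{nd}\le3S_i/i$. Thus $Q\le s+3S_i/i$. Summing over stages with Lemma 6, the fresh rounds of the epoch contribute at most
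$$2\cdot49\,\big(13S_i+7i\cdot3S_i/i\big)=3332\,S_i.$$

This proves the stated inequality. For the last claim, condition on the sequence and take $\theta$ to be the best of its first $k$ distinct values. □

We next return to the setting of [1].

**Corollary 2.** *In any oblivious environment, Hedge-Reinvest has expected regret $O(\sqrt{T\,\mathbb E[N_T]})$ against any fixed threshold $\theta^*$. If $\mathbb P(Z_t=\theta^*\mid Z_1,\dots,Z_{t-1})\ge\nu>0$ for all $t$, its expected regret against $\theta^*$ is also at most*
$$\big(22+12\ln(2/\nu)\big)\sqrt T+1/\nu.$$

*Proof.* In Theorem 3, $k\le\min\{N_T,\tau\}$. The assumption gives $\mathbb E[\tau]\le1/\nu$. Both claims follow from Jensen's inequality. □

Hedge-HI-Restart freezes its experts within $O(T^{2/3})$ rounds. Its success probability therefore tends to one only if $1/\nu=o(T^{2/3})$. Throughout that range, Corollary 2 gives expected regret $o(T^{2/3})$.

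**Corollary 3.** *Let $0\le\alpha<1$ and $\beta\ge0$. An algorithm that knows only $T$ and has $R_T(\boldsymbol\pi,k)=O(T^\alpha k^\beta)$ for all $1\le k\le T$ exists*

- *for oblivious environments if and only if $\alpha\ge1/2$ and $\alpha+\beta\ge1$;*
- *for reactive environments if and only if $\alpha\ge1/2$ and $\alpha(1+\beta)\ge1$.*

*Proof.* Lemma 1 with $k=3$ and $k=T$ forces $\alpha\ge1/2$ and $\alpha+\beta\ge1$. Under these conditions $\sqrt{Tk}\le T^\alpha k^\beta$, so Theorem 3 settles the oblivious case.

For reactive environments, apply Theorem 1 with $B=O(T^\alpha)$ and $k=\lceil T^\alpha\rceil$. It gives $T=O(T^{\alpha(1+\beta)})$, so the condition is necessary. Conversely, take $\eta=T^{\alpha-1}/3$ in Theorem 2. The regret is then $O(T^\alpha+\min\{T,T^{1-\alpha}k\})$. With $\gamma=(1-\alpha)/\alpha\le\min\{1,\beta\}$,
$$\min\{T,T^{1-\alpha}k\}\le T(k/T^\alpha)^\gamma=T^\alpha k^\gamma\le T^\alpha k^\beta.\qquad\square$$

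The exponents $(2/3,1/3)$ of Hedge-HI have $\alpha(1+\beta)=8/9$. So $N_T$ can be replaced by $k$ in that rate for oblivious environments, but not for reactive ones.

Step 3 of Theorem 3 uses the fact that thresholds induce few patterns on the old values. Some such structure is necessary. Call an arbitrary map from values to actions a *table*. For $N$ values, the fallback rule with rate $\sqrt{N/T}$ has regret at most $2\sqrt{TN}$ against all tables on every fixed sequence. This rate cannot be combined with regret $O(\sqrt T)$ against never offloading.

**Proposition 1.** *Fix a set of $N$ values, where $N$ is sufficiently large and $T\ge N\ln N$. Suppose that an algorithm has expected regret at most $N^{1/4}\sqrt T$ against never offloading, on every fixed sequence over these values. Then, on some such sequence, its expected regret against the best table is at least $c\sqrt{TN\ln N}$.*

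*Proof.* See Appendix A. □

## 7 CONCLUSION

We determined the cost of not knowing how many confidence values precede the best threshold. In oblivious environments, it is a constant factor. With reactive prices, the optimal trade-off is $\Theta(\min\{T,Tk/B\})$ in the range of Corollary 1. For example, among algorithms with regret $O(\sqrt T)$ against the first threshold, the optimal regret against the first $\sqrt T$ thresholds is $\Theta(T^{3/4})$ in the oblivious case and $\Theta(T)$ in the reactive case.

The lower bounds for thresholds use non-i.i.d. values with about $k$ bits of precision, so they do not apply to i.i.d. or coarsely quantized values. Hedge-Reinvest has large constants and, like Hedge-HI, takes $O(N_t)$ operations per round. We have not evaluated it experimentally.

## A PROOF OF PROPOSITION 1

Put $B=N^{1/4}\sqrt T$ and $\Delta^2=N\ln N/(3456\,T)$, so that $\Delta\le1/4$. Give each value $z$ an independent bit $H_z$ with mean $1/6$. Let the $Z_t$ be i.i.d. uniform and let $\Lambda_t=1/2$. Given the bits and values, let the labels be independent with mean $1/2+(2H_{Z_t}-1)\Delta$.

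Call $z$ *marked* once the posterior of $H_z$ has reached $1/3$. Let $F(t)$ be the expected number of marked values after $t$ rounds. Let $J(t)$ be the expected number of offloads of unmarked values in those rounds. Applying Lemma 2 to each value gives $F(t)\le144\Delta^2J(t)$.

An offload has conditional expected gain at most $-\Delta/3$ on an unmarked value, and at most $\Delta$ on a marked one. The algorithm's expected gain $g(t)$ in the first $t$ rounds therefore satisfies
$$g(t)\le-\frac{F(t)}{432\Delta}+\frac\Delta N\sum_{r<t}F(r).\tag{8}$$

Replacing all labels after round $t$ by fair bits gives another oblivious environment. In it, the total expected gain is $g(t)$. The hypothesis thus implies $g(t)\ge-B$ for every $t$. By (8),
$$F(t)\le432\Delta B+\frac{432\Delta^2}N\sum_{r<t}F(r).$$
Induction on $t$ now gives
$$F(T)\le432\Delta B\,e^{432\Delta^2T/N}=O\big(N^{7/8}\sqrt{\ln N}\big),$$
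which is at most $N/12$ for large $N$. Since $F$ is nondecreasing, (8) yields $g(T)\le\Delta T/12$.

The table $z\mapsto H_z$ has expected gain $\Delta T/6$. The expected regret against the best table is therefore at least $\Delta T/12=\Omega(\sqrt{TN\ln N})$, and some realization of the sequence attains this bound. □
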